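# Limits of Composite Barrier Certificates for Singularly Perturbed Systems: Exact Small-Margin Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Control Barrier Function (CBF) that holds with margin $\eta$ on a reduced-order model can be lifted to a slow–fast interconnection if the timescale parameter $\epsilon$ is below a threshold. We determine how large this threshold can be as $\eta\to0$, for smooth systems with exponentially stable fast dynamics and policies whose margin is attained on part of the boundary. The smallest admissible ratio $\eta/\epsilon$ is the supremum of one Rayleigh quotient. It is taken over indicators of intervals for actual safety, over indicators of unions of intervals for certification by one invariant set, and over all square-integrable functions for fixed, twice differentiable composite CBFs. We then construct a linear system that is safe with zero margin for every small $\epsilon$, although no nontrivial safe set is invariant for all small $\epsilon$. If the steady lag of the fast state does not favor safety, composite CBFs are within a factor four of the best invariant set, and four is sharp. Without this sign condition, the best ratio is NP-hard to approximate within any factor.

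## I. Introduction

Safety filters are usually designed on models that omit actuators, inner loops and solver dynamics. The guarantee given by a CBF [3] must then be transferred to the full system, see the survey [4]. A common way to do so is to subtract a tracking Lyapunov function from the barrier [5]–[7], in analogy with the composite Lyapunov functions of singular perturbation theory [8].

For two-timescale systems, dynamic filters for networks are analyzed in [9], and practical and strict safety under parametric uncertainty in [10]. Our starting point is the work of Di Gregorio, Carnevale and Notarstefano [1]. From a reduced-order CBF $h$ with margin $\eta$ and a boundary-layer Lyapunov function $U$, they prove that the single set $\{h\ge U\}$ is invariant for all $\epsilon<\bar\epsilon$, with $\bar\epsilon$ of order $\eta$. Their subsequent paper [2] enlarges the certified set through an $\epsilon$-dependent transformation of $U$.

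These are sufficient conditions. They do not say how much a better choice of $U$, or a different invariant set, could raise the threshold. Nor do they say whether such certificates can reach the value at which safety is actually lost.

The main contribution of this paper is an exact answer in the small-margin limit. It holds for smooth data, for a given family of policies whose margin is tight, and for certificates that contain the equilibrium manifold, as those of [1], [2] do. One scalar impulse response at each critical boundary point determines the true threshold, the best threshold for one invariant set, and the best threshold for a fixed $C^2$ composite CBF. We show that both gaps between them can be unbounded. Under a sign condition, the second gap is at most a factor four. We also prove that the optimal constant in the theorem of [1] is NP-hard to approximate, even for linear systems.

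Several ingredients are borrowed. That a common invariant set survives switching is standard [11], and the effect of fast switching on singularly perturbed systems is studied in [12]. Our factor four is analogous to the comparison of induced norms for signed and nonnegative inputs in [13]. The hardness proof draws on the encoding of independent sets by quadratic forms [14] and of Boolean assignments by sparse polynomials on the circle [15].

Section II collects two classical tools. Section III states the problem, and Section IV gives motivating examples. Section V presents the main result. Section VI derives its consequences for conservatism and complexity. The theorems are proved in the Appendix.

*Notation.* The imaginary unit is $\mathrm j$, and $\mathbb C$ is identified with $\mathbb R^2$. A set $E\subset\mathbb R$ has indicator $1_E$ and measure $|E|$. For a finite measure $\nu$, we write $\hat\nu(\omega)=\int e^{\mathrm j\omega\tau}d\nu(\tau)$. "Invariant" means forward invariant.

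## II. Preliminaries on Invariance and Dissipativity

**Lemma 1** (Nagumo, see [16, Ch. 4]). Consider a locally Lipschitz vector field and a $C^1$ function $V$. If $\{V\ge0\}$ is invariant, then $\dot V\ge0$ on $\{V=0\}$. The converse holds if $\nabla V\neq0$ on $\{V=0\}$. $\square$

For a Hurwitz matrix $A$ and vectors $b,c$, let $K(s)=c^\top(sI-A)^{-1}b$ and

$$
M(P,\mu):=\begin{bmatrix}-A^\top P-PA&-Pb-c/2\\ -(Pb+c/2)^\top&\mu\end{bmatrix}.\tag{1}
$$

**Lemma 2** (strict Kalman–Yakubovich–Popov lemma [17]). If $\mu>\sup_{\omega}\operatorname{Re}K(\mathrm j\omega)$, then $M(P,\mu)\succ0$ for some $P\succ0$. Controllability is not required. $\square$

## III. Thresholds for Lifted Safety: Problem Statement

Following [1], we study

$$
\dot x=f(x,z,u),\qquad \epsilon\dot z=g(z,x,u),\tag{2}
$$

with $x\in\mathbb R^n$ and $z\in\mathbb R^p$. The input is $u=\pi_\eta(x)$, where $\eta\in[0,\eta_0]$ is the margin imposed by the filter and $\eta_0>0$.

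**Assumption 1.** The maps $f$, $g$ and $(\eta,x)\mapsto\pi_\eta(x)$ are smooth. A smooth map $z^{\rm eq}$ satisfies $g(z^{\rm eq}(x,u),x,u)=0$. The map $f$ is Lipschitz in $z$, uniformly for bounded $(x,u)$. $\square$

Set $z_\eta(x):=z^{\rm eq}(x,\pi_\eta(x))$ and $w:=z-z_\eta(x)$. The closed loop becomes

$$
\dot x=F_\eta(x,w),\qquad \dot w=\tfrac1\epsilon G_\eta(x,w)+B_\eta(x,w).\tag{3}
$$

Here $F_\eta$ and $G_\eta$ are $f$ and $g$ in the new coordinates, $G_\eta(x,0)=0$, and $B_\eta=-(\partial_xz_\eta)F_\eta$.

### A. Reduced-Order Safety Certificates

**Assumption 2.** There are a smooth $h$ with compact $\mathcal C:=\{h\ge0\}$ and an $L_\alpha$-Lipschitz class-$\mathcal K_\infty$ function $\alpha$ such that

$$
\nabla h(x)^\top F_\eta(x,0)\ge-\alpha(h(x))+\eta\tag{4}
$$

for all $x\in\mathcal C$ and $\eta\in[0,\eta_0]$. The *critical set*

$$
\Gamma:=\{x\mid h(x)=0,\ \nabla h(x)^\top F_0(x,0)=0\}
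$$

is nonempty, and (4) holds with equality on $\Gamma$. $\square$

The last requirement says that the filter is active on $\Gamma$ and supplies exactly the requested margin there. If $\Gamma$ were empty, $\pi_0$ would already have a positive margin for a steeper $\alpha$.

### B. Boundary Layer System

**Assumption 3.** There are a $C^2$ function $U$ and constants $\beta_1,\dots,\beta_4>0$ such that

$$
\beta_1\|w\|^2\le U(w)\le\beta_2\|w\|^2,\quad \nabla U(w)^\top G_\eta(x,w)\le-\beta_3\|w\|^2,\quad\|\nabla U(w)\|\le\beta_4\|w\|\tag{5}
$$

for all $w\in\mathbb R^p$, $x\in\mathcal C$ and $\eta\in[0,\eta_0]$. $\square$

For $x\in\mathcal C$, define the *lag kernel* $k_x$ by

$$
\begin{gathered}A(x):=\partial_wG_0(x,0),\quad b(x):=B_0(x,0),\quad c(x):=-\partial_wF_0(x,0)^\top\nabla h(x),\\ k_x(\tau):=c(x)^\top e^{A(x)\tau}b(x),\qquad\tau\ge0.\end{gathered}\tag{6}
$$

It describes how the motion of the equilibrium, filtered by the fast dynamics, reduces $\dot h$. Let $P_0:=\frac12\nabla^2U(0)\succ0$. Expanding (5) gives $A(x)^\top P_0+P_0A(x)\preceq-\beta_3I$. Hence $e^{A(x)\tau}$ decays exponentially, uniformly on $\mathcal C$, and $x\mapsto k_x$ is continuous into $L^1$.

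### C. Safety and Certification Thresholds

Let $\mathcal S:=\mathcal C\times\mathbb R^p$ be the safe set and $\mathcal M:=\mathcal C\times\{0\}$ the equilibrium manifold. Let $\mathcal W$ be the class of $C^2$ functions $W(x,w)$, independent of $\eta$ and $\epsilon$, with $W(x,0)=0$ and $W\ge\beta\|w\|^2$ for some $\beta>0$.

**Definition 1.** Each threshold below is the supremum of the $\bar\epsilon>0$ with the stated property, or zero if there is none.

- $\epsilon_{\rm traj}(\eta)$: for each $\epsilon\in(0,\bar\epsilon]$, all solutions starting in $\mathcal M$ remain in $\mathcal S$.
- $\epsilon_{\rm set}(\eta)$: some set $\Omega$ with $\mathcal M\subseteq\Omega\subseteq\mathcal S$ is invariant for every $\epsilon\in(0,\bar\epsilon]$.
- $\epsilon_{\rm sym}(\eta)$: the same holds with $\Omega$ symmetric under $w\mapsto-w$.
- $\epsilon_W(\eta)$, for $W\in\mathcal W$: the same holds with $\Omega=\{h\ge W\}$. $\square$

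Theorem 1 of [1] bounds $\epsilon_U$ from below, and $\epsilon_{\rm set}$ is the best threshold available to any theorem with that form of conclusion. Tuning a composite certificate to a known value of $\epsilon$ does not avoid this limit.

**Proposition 1.** Fix $\eta$ and $\bar\epsilon$. Let $W\ge0$ be any $C^1$ function with $W(x,0)=0$ and $\nabla_wW^\top G_\eta\le0$ on $\mathcal S$. Suppose that zero is a regular value of $V=h-W$. If $\{V\ge0\}$ is invariant for $\epsilon=\bar\epsilon$, then $\bar\epsilon\le\epsilon_{\rm set}(\eta)$.

*Proof.* The only term of $\dot V$ involving $\epsilon$ is $-\nabla_wW^\top G_\eta/\epsilon$. It does not decrease when $\epsilon$ decreases. Apply Lemma 1 in both directions. $\square$

This covers $W=\varphi(U)$ for every nondecreasing $C^1$ function $\varphi$ with $\varphi(0)=0$, including functions that depend on $\bar\epsilon$ (compare [2]).

### D. Three Rayleigh Quotients

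For a kernel $k(\tau)=c^\top e^{A\tau}b$ with $A$ Hurwitz and transfer function $K$, let

$$
Q_k(\theta):=\iint_{0\le s\le\tau}k(\tau-s)\,\theta(s)\,\theta(\tau)\,ds\,d\tau
$$

and

$$
\mu_{\rm traj}(k):=\sup_{T>0}\frac{Q_k(1_{[0,T]})}{T},\quad\mu_{\rm set}(k):=\sup_E\frac{Q_k(1_E)}{|E|},\quad\mu_{\rm cbf}(k):=\sup_{0\ne\theta\in L^2}\frac{Q_k(\theta)}{\|\theta\|_2^2}.\tag{7}
$$

Here $E\subset\mathbb R_+$ ranges over finite unions of bounded intervals with $|E|>0$. Since $|Q_k(\theta)|\le\|k\|_1\|\theta\|_2^2$, all three are continuous in $k\in L^1$. We write $Q_x:=Q_{k_x}$ and $\mu^\star_\bullet:=\max_{x\in\Gamma}\mu_\bullet(k_x)$.

We record three elementary facts. Letting $T\to0$ and using Plancherel's identity, we get

$$
0\le\mu_{\rm traj}\le\mu_{\rm set}\le\mu_{\rm cbf}=\sup_\omega\operatorname{Re}K(\mathrm j\omega).\tag{8}
$$

By pulse-width modulation, every measurable $\theta:[0,T]\to[0,1]$ is a weak $L^2$ limit of indicators $1_E$. Convolution with $k$ is compact on $L^2(0,T)$, so

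$$
Q_k(\theta)\le\mu_{\rm set}(k)\textstyle\int\theta.\tag{9}
$$

Finally, for $\omega>0$, the steady-state response gives

$$
\lim_{T\to\infty}\tfrac1TQ_k\big((\theta_0+\theta_1\cos\omega\tau)1_{[0,T]}\big)=\theta_0^2K(0)+\tfrac12\theta_1^2\operatorname{Re}K(\mathrm j\omega).\tag{10}
$$

## IV. Motivating Examples

In both examples, a point $x\in\mathbb C$ circles inside the unit disk, with

$$
h(x)=\tfrac12(1-|x|^2),\qquad \pi_\eta(x)=(\mathrm j-\eta)x,\qquad \eta_0=1.
$$

The reduced model is $\dot x=u$, along which $\dot h=\eta-2\eta h$. The fast dynamics are linear and stable. Thus Assumptions 1–3 hold with $\alpha(s)=2s$, and $\Gamma$ is the unit circle.

### A. Mobile Robot with a Second-Order Actuator

Let $\dot x=z_1$, $\epsilon\dot z_1=z_2$ and $\epsilon\dot z_2=u-z_1-2\zeta z_2$, with $\zeta>0$. On $\Gamma$, the kernel solves $k''+2\zeta k'+k=0$ with $k(0)=1$ and $k'(0)=0$. Hence

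$$
\operatorname{Re}K(\mathrm j\omega)=\frac{2\zeta}{(1-\omega^2)^2+4\zeta^2\omega^2}.
$$

For $\zeta\ge1/\sqrt2$ the maximum is at $\omega=0$. By (8) and (10), all three constants then equal $2\zeta$.

Light damping separates them. Since $k^2+k'^2\le1$, we have $\int_0^\tau k=2\zeta(1-k)-k'\le1+4\zeta$. Thus $\mu_{\rm traj}\le1+4\zeta$. On the other hand, (9) and (10) with $\theta_0=\theta_1=\frac12$ and $\omega=1$ give $\mu_{\rm set}\ge1/(8\zeta)$.

### B. A Linear System with a Prescribed Kernel

Given real $(A,b,c)$ with $A$ Hurwitz, take a complex vector $z$ and

$$
\dot x=u+c^\top(z-\mathrm jbx),\qquad\epsilon\dot z=A(z-\mathrm jbx).\tag{11}
$$

Here $b(x)=bx$, and $c(x)$ is the functional $w\mapsto\operatorname{Re}(\bar x\,c^\top w)$. Therefore $k_x(\tau)=|x|^2c^\top e^{A\tau}b$. Every kernel thus occurs on the critical set of a linear closed loop.

## V. Thresholds for Lifted Safety: Main Result

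We use the conventions $\eta/0=\infty$ and $\eta/\infty=0$.

**Theorem 1.** Under Assumptions 1–3, the following hold as $\eta\to0^+$.

1. $\eta/\epsilon_{\rm traj}(\eta)\to\mu^\star_{\rm traj}$.
2. $\eta/\epsilon_{\rm set}(\eta)\to\mu^\star_{\rm set}$.
3. $\liminf\eta/\epsilon_W(\eta)\ge\mu^\star_{\rm cbf}$ for every $W\in\mathcal W$, and $\inf_{W\in\mathcal W}\limsup\eta/\epsilon_W(\eta)=\mu^\star_{\rm cbf}$.
4. $\liminf\eta/\epsilon_{\rm sym}(\eta)\ge\frac\pi4\mu^\star_{\rm cbf}$.

Moreover, for $\mu>\mu^\star_{\rm set}$ and small $\eta$, the set achieving $\bar\epsilon=\eta/\mu$ can be chosen to contain $\{h\ge\kappa\bar\epsilon\sqrt U\}$, with $\kappa$ independent of $\eta$ and $\mu$. $\square$

The proof is in Appendices A and B. The last statement shows that the optimal threshold does not require a thin set. As $\eta\to0$, these sets eventually contain any compact subset of $\{h>0\}\times\mathbb R^p$.

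*a) Origin of the loss.* A set invariant for all $\epsilon\le\bar\epsilon$ stays invariant when $\epsilon$ varies in time. The test function in (7) is the signal $\epsilon/\bar\epsilon$, viewed in fast time. Such a set must therefore tolerate variations of $\epsilon$ that resonate with the fast dynamics, even if the real $\epsilon$ is constant. A symmetric or locally quadratic certificate must also tolerate negative values of this signal.

*b) When nothing is lost.* Suppose $A(x)=-aI$, as for the identical motors in [1]. Then all three constants of $k_x$ equal $\max\{k_x(0),0\}/a$, so composite CBFs with suitable $W$ approach the true ratio. In general, the order $\bar\epsilon\sim\eta$ obtained in [1] is the best possible for one invariant set exactly when $\mu^\star_{\rm set}>0$.

## VI. Conservatism and Complexity of the Certificates

We first show that both gaps can be unbounded for a fixed system.

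**Theorem 2.** Consider system (11).

1. Let $k(\tau)=-e^{-\tau}(1+3\sin10\tau)$. There is $\epsilon_0>0$ with $\epsilon_{\rm traj}(\eta)\ge\epsilon_0$ for all small $\eta\ge0$, including $\eta=0$. However, there is $\mu>0$ such that, for all small $\bar\epsilon$ and all $\eta\in[0,\mu\bar\epsilon]$, every subset of $\mathcal S$ that is invariant for all $\epsilon\in(0,\bar\epsilon]$ lies in $\{x=0\}$.
2. Let $k(\tau)=-\tau e^{-\tau}$. As $\eta\to0^+$, we have $\epsilon_{\rm set}(\eta)/\eta\to\infty$, whereas $\limsup\epsilon_{\rm sym}(\eta)/\eta\le32/\pi$ and $\limsup\epsilon_W(\eta)/\eta\le8$ for every $W\in\mathcal W$. $\square$

The proof is in Appendix C. The obstruction in item 1 does not require the set to contain $\mathcal M$.

At steady state, $w\approx-\epsilon A^{-1}b$, which changes $\dot h$ by $-\epsilon K(0)$. Thus $K(0)\ge0$ means that the steady lag does not push the state into the safe set. In this case the second gap is bounded.

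**Theorem 3.** If $K(0)\ge0$, then $\mu_{\rm cbf}(k)\le4\mu_{\rm set}(k)$. In particular, under Assumptions 1–3, $\mu^\star_{\rm cbf}\le4\mu^\star_{\rm set}$ whenever $\int_0^\infty k_x\ge0$ on $\Gamma$. The constant $4$ cannot be reduced, even among the systems (11). $\square$

The proof is in Appendix D. While $\mu_{\rm cbf}$ is the value of a semidefinite program, the optimal constant $\mu_{\rm set}$ is intractable.

**Theorem 4.** Given rational $(A,b,c)$ in binary, with $A$ Hurwitz, it is NP-hard to distinguish $\mu^\star_{\rm set}=0$ from $\mu^\star_{\rm set}\ge1$ for system (11). Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $\lim_{\eta\to0^+}\eta/\epsilon_{\rm set}(\eta)$ within any multiplicative factor. $\square$

The proof is in Appendix E. It uses exponentially large frequencies, so we do not claim strong NP-hardness.

## VII. Conclusions

For smooth systems with a tight margin, we computed the best small-margin threshold for lifting a reduced-order CBF through one invariant set. When the steady lag does not favor safety, optimizing the penalty $W$ in the construction of [1] recovers this threshold up to a sharp factor four. True safety can require a much smaller margin, or none. Certifying it then requires sets that are not invariant for all smaller values of $\epsilon$. Nonsmooth filters and exact thresholds at a fixed positive margin are not covered here.

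## Appendix

### A. Trajectories with a Varying Timescale Parameter

The idea is to let $\epsilon$ vary and to freeze $x$ over time intervals of length $O(\bar\epsilon)$. On each interval, the loss of $h$ is the form $Q_x$ to leading order. Throughout, $\rho:=\eta+\bar\epsilon$ is small and $\xi:=w/\bar\epsilon$.

A *schedule* is a function $\theta:[0,T]\to(0,1]$ with finitely many constant pieces. Its *mass* is $\ell=\int\theta$. Its trajectory solves (3) with $\epsilon=\bar\epsilon\,\theta(\tau)$, where $dt=\bar\epsilon\,\theta\,d\tau$, and so lasts for time $\bar\epsilon\ell$. These trajectories are exactly the finite concatenations of solutions with parameters in $(0,\bar\epsilon]$.

Let $\gamma:=L_\alpha+1$ and $\sigma_\eta(x):=\nabla h(x)^\top F_\eta(x,0)+\gamma h(x)$. By (4), $\sigma_\eta\ge\eta+h$ on $\mathcal C$. Thus $\Gamma$ is the zero set of $\sigma_0$ in $\mathcal C$.

Let $v:=\sqrt{U(w)}$. On $\mathcal S$, Assumption 1 gives $\|B_\eta\|=O(1+\|w\|)$ and $\|F_\eta(x,w)-F_\eta(x,0)\|=O(\|w\|)$. Together with (5), this yields $\lambda,C_1>0$ such that

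$$
\dot v\le-\lambda v/\bar\epsilon+C_1\quad(w\ne0),\qquad\dot h+\gamma h\ge\eta-C_1v\tag{12}
$$

on $\mathcal S$, for all $\epsilon\le\bar\epsilon$. A trajectory in $\mathcal S$ therefore cannot leave the tube

$$
\mathcal T:=\{(x,w)\in\mathcal S\mid v\le2C_1\bar\epsilon/\lambda\}.
$$

On $\mathcal T$ we have $\|\xi\|\le R:=2C_1/(\lambda\sqrt{\beta_1})$.

**Lemma 3.** There is $C_2$ such that, for each $L\ge1$, the following holds for some $C_L$ and all small $\rho$. Suppose that a trajectory with schedule $\theta$ of mass $\ell\le L$ goes from $(x_0,\bar\epsilon\xi_0)$ to $(x_1,w_1)$ within $\mathcal T$. Then

$$
e^{\gamma\bar\epsilon\ell}h(x_1)-h(x_0)=\int_0^{\bar\epsilon\ell}e^{\gamma t}\sigma_\eta(x)\,dt-\bar\epsilon^2\big(Q_{x_0}(\theta)+\Delta\big),\tag{13}
$$

where $|\Delta|\le C_2\|\xi_0\|+C_L\rho\ell^2$.

*Proof.* Evaluate $A,b,c$ at $x_0$, and write $O_L$ for bounds that may depend on $L$. Since $\dot v\le C_1$, we have $\|\xi\|=O(\|\xi_0\|+\ell)$. Also $\|x-x_0\|+\|w\|=O_L(\bar\epsilon)$. Using $G_\eta(x,0)=0$, we obtain

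$$
\frac{d\xi}{d\tau}=\frac{G_\eta}{\bar\epsilon}+\theta B_\eta=A\xi+b\theta+O_L(\rho)(\|\xi\|+\theta).
$$

The function $\|e^{A\tau}\|$ is bounded and integrable. Hence, uniformly in the length $T$ of the schedule,

$$
\xi(\tau)=e^{A\tau}\xi_0+\int_0^\tau e^{A(\tau-s)}b\,\theta(s)\,ds+O_L(\rho)(\|\xi_0\|+\ell).
$$

Moreover,

$$
\tfrac{d}{dt}(e^{\gamma t}h)=e^{\gamma t}\sigma_\eta(x)-\bar\epsilon\big(c^\top\xi+O_L(\rho)\|\xi\|\big).
$$

Integrate this with $dt=\bar\epsilon\theta\,d\tau$. The convolution gives $Q_{x_0}(\theta)$. Since $\theta\le1$, the free response contributes $O(\|\xi_0\|)$ to $\Delta$, independently of $L$. The remainder is $O_L(\rho)\,\ell\,(\|\xi_0\|+\ell)$, and its first part is at most $\|\xi_0\|$ for small $\rho$. $\square$

**Lemma 4.** Let $x_0\in\Gamma$ and $\mu>0$, and let $\theta$ be a schedule with $Q_{x_0}(\theta)>\mu\ell$. For all small $\bar\epsilon$ and all $\eta\in[0,\mu\bar\epsilon]$, its trajectory from $(x_0,0)$ leaves $\mathcal S$.

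*Proof.* Otherwise the trajectory stays in $\mathcal T$, and $x(t)=x_0+tF_0(x_0,0)+O(\bar\epsilon^2)$. By (4) with $\eta=\eta_0$, we have $\nabla h(x_0)\ne0$. The vector $F_0(x_0,0)$ is tangent to the hypersurface $\{h=0\}$, on which $\sigma_0$ is minimal at $x_0$. Hence $\nabla\sigma_0(x_0)^\top F_0(x_0,0)=0$. Since $\sigma_\eta(x_0)=\eta$, it follows that $\sigma_\eta(x(t))=\eta+O(\bar\epsilon^2)$. Now (13) gives

$$
e^{\gamma\bar\epsilon\ell}h(x_1)\le\bar\epsilon^2\big(\mu\ell-Q_{x_0}(\theta)\big)+O(\bar\epsilon^3)<0,
$$

a contradiction. $\square$

Set $\kappa:=\max\{4C_1/\lambda,\ C_2/\sqrt{\beta_1}\}$ and $\mathcal D:=\{h\ge\kappa\bar\epsilon v\}$. Note that $\mathcal M\subseteq\mathcal D$.

**Lemma 5.** Let $\Theta$ be either the class of all schedules or the class of schedules identically equal to one. Fix $\delta,r>0$. Let $\eta>0$, let $\rho$ be sufficiently small, and suppose that

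$$
Q_x(\theta)\le(\eta/\bar\epsilon)\,\ell-2\delta\min\{\ell,\ell^2\}\tag{14}
$$

for all $\theta\in\Theta$ and all $x\in\mathcal C$ with $\sigma_0(x)\le r$. Then every trajectory from $\mathcal D$ with schedule in $\Theta$ remains in $\mathcal S$.

*Proof.* On $\mathcal S\setminus\mathcal T$, (12) gives $\dot v\le-\lambda v/(2\bar\epsilon)$. There, $\Psi:=h-\kappa\bar\epsilon v$ satisfies

$$
\dot\Psi+\gamma\Psi\ge\eta+(\kappa\lambda/2-C_1-\gamma\kappa\bar\epsilon)v>0.
$$

Thus the trajectory remains in $\mathcal D$ until it reaches $\mathcal T$, and we may assume that it starts in $\mathcal D\cap\mathcal T$.

Let $L:=\max\{1,C_2R/\delta\}$, and consider any piece of trajectory in $\mathcal T$ with mass $\ell\le L$. We claim that the integral in (13) is at least $\bar\epsilon^2(Q_{x_0}(\theta)+2\delta\min\{\ell,\ell^2\})$. If $\sigma_0(x_0)\le r$, this follows from $\sigma_\eta\ge\eta$ and (14). Otherwise, for small $\rho$, it follows from $\sigma_\eta\ge r/2$ along the piece and $|Q_{x_0}(\theta)|=O(\ell)$. Since $\ell^2\le L\min\{\ell,\ell^2\}$, for small $\rho$ we get

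$$
e^{\gamma\bar\epsilon\ell}h(x_1)\ge h(x_0)+\bar\epsilon^2\big(\delta\min\{\ell,\ell^2\}-C_2\|\xi_0\|\big).\tag{15}
$$

Suppose that the trajectory first exits $\mathcal S$ at time $t^*$, so that $h(x(t^*))=0$. We have $t^*>0$, because $h=0$ in $\mathcal D$ forces $w=0$ and $\dot h\ge\eta$. Cut $[0,t^*]$ into a first piece of mass in $(0,L]$, followed by pieces of mass exactly $L$.

On the first piece, $h(x_0)\ge C_2\bar\epsilon^2\|\xi_0\|$, so (15) makes $h$ positive at its end. Each later piece preserves this positivity, because $\delta L\ge C_2R$. Hence $h(x(t^*))>0$, a contradiction. $\square$

### B. Proof of Theorem 1

**Items 1 and 2.** Let $\bullet$ stand for "traj" or "set". Let $\Theta$ be the class of unit schedules or of all schedules, respectively.

Take $\mu>\mu^\star_\bullet$ and $\delta:=(\mu-\mu^\star_\bullet)/3$. By continuity and compactness, there is $r>0$ such that $\mu_\bullet(k_x)\le\mu-2\delta$ whenever $x\in\mathcal C$ and $\sigma_0(x)\le r$. By (7) and (9), condition (14) holds for every $\bar\epsilon\le\eta/\mu$. For small $\eta$, Lemma 5 then gives $\epsilon_{\rm traj}(\eta)\ge\eta/\mu$ in the first case.

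In the second case, set $\bar\epsilon=\eta/\mu$, and let $\Omega$ consist of $\mathcal D$ and all points reachable from it by schedules. This set is invariant for every $\epsilon\le\bar\epsilon$, and it lies in $\mathcal S$ by Lemma 5. This gives $\epsilon_{\rm set}(\eta)\ge\eta/\mu$, and also the last statement of the theorem.

Conversely, take $0<\mu<\mu^\star_\bullet$. Some $x_0\in\Gamma$ and some admissible indicator satisfy $Q_{x_0}(1_E)>\mu|E|$. In the second case, choose $[0,T]\supseteq E$ and replace the zero values of $1_E$ on it by a small positive constant. In both cases we obtain $\theta\in\Theta$ with $Q_{x_0}(\theta)>\mu\ell$. A set that is invariant for all $\epsilon\le\bar\epsilon$ contains every scheduled trajectory starting in it. Thus Lemma 4 with $\bar\epsilon=\eta/\mu$ gives $\epsilon_\bullet(\eta)\le\eta/\mu$ for small $\eta$.

**Item 3, lower bound.** Let $W\in\mathcal W$, $V:=h-W$ and $\mu>\liminf\eta/\epsilon_W(\eta)$. Along a sequence $\eta\to0$, the set $\{V\ge0\}$ is invariant for $\epsilon=\eta/\mu$.

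Fix $x_0\in\Gamma$ and $\xi\in\mathbb R^p$. Since $\nabla h(x_0)\ne0$, the intermediate value theorem gives $x=x_0+O(\epsilon^2)$ with $V(x,\epsilon\xi)=0$. Let $P:=\frac12\nabla_w^2W(x_0,0)$. Both $W$ and $\nabla W$ vanish on $\{w=0\}$. Hence, at $(x,\epsilon\xi)$, we have $\nabla_xW=o(\epsilon)$ and $\nabla_wW=2\epsilon P\xi+o(\epsilon)$. By Lemma 1,

$$
0\le\dot V=\epsilon\big(\mu-c^\top\xi-2\xi^\top P(A\xi+b)\big)+o(\epsilon).
$$

As $\xi$ is arbitrary, $M(P,\mu)\succeq0$. Evaluating this Hermitian form at $((\mathrm j\omega I-A)^{-1}b,\,1)$ gives $\mu\ge\operatorname{Re}K(\mathrm j\omega)$. By (8), $\mu\ge\mu^\star_{\rm cbf}$.

**Item 3, upper bound.** Take $\mu>\mu^\star_{\rm cbf}$, and write $M_x$ for (1) with the data (6). At each point of $\Gamma$, Lemma 2 gives a matrix $P\succ0$ with $M_x(P,\mu)\succ0$ on a neighborhood. Combine finitely many of these matrices, and $P_0$ on the complement of $\Gamma$, by a partition of unity. This gives a smooth, uniformly positive definite $P(x)$ with $A^\top P+PA\prec0$ on $\mathcal C$ and $M_x(P(x),\mu)\succ0$ near $\Gamma$.

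Let $\epsilon\le\eta/\mu$. Then $\sigma_\eta/\epsilon\ge\mu$ on $\mathcal C$. Outside any neighborhood of $\Gamma$, $\sigma_\eta/\epsilon\to\infty$ uniformly as $\eta\to0$. By compactness and a Schur complement, there is $\delta>0$ such that

$$
M_x\big(P(x),\sigma_\eta(x)/\epsilon\big)\succeq\delta I
$$

on $\mathcal C$ for all small $\eta$.

Define $W:=w^\top P(x)w+\Lambda U(w)^2\in\mathcal W$, with $\Lambda>0$, and let $V:=h-W$. The set $\{V\ge0\}$ lies in a compact subset of $\mathcal S$ that does not depend on $\Lambda$. On it, $G_\eta-Aw=O(\|w\|^2+\eta\|w\|)$.

The leading terms of $\dot V+\gamma V$ are $\sigma_\eta-c^\top w-2w^\top P(Aw/\epsilon+b)$. They equal $\epsilon$ times the quadratic form above, evaluated at $(w/\epsilon,1)$. Using (5) for the term $\Lambda U^2$, we get

$$
\dot V+\gamma V\ge\delta\Big(\epsilon+\frac{\|w\|^2}{\epsilon}\Big)+\frac{\|w\|^2}{\epsilon}\big(2\Lambda\beta_1\beta_3\|w\|^2-C\|w\|-C\eta\big)-C_\Lambda\big(\|w\|^2+\eta\|w\|\big),
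$$

where $C$ does not depend on $\Lambda$. Fix $\Lambda$ so that $2\Lambda\beta_1\beta_3s^2-Cs\ge-\delta/2$ for all $s$. Since $2\|w\|\le\epsilon+\|w\|^2/\epsilon$, the right-hand side is positive for small $\eta$. Thus $\dot V>0$ on $\{V=0\}$, and Lemma 1 gives $\epsilon_W(\eta)\ge\eta/\mu$.

**Item 4.** Take $0<\mu<\frac\pi4\mu^\star_{\rm cbf}$ and $\bar\epsilon=\eta/\mu$. The mean of $|\cos|$ is $2/\pi$. By (10), there are $x_0\in\Gamma$ and a truncated cosine $\theta$ with $Q_{x_0}(\theta)>\mu\int|\theta|$. After approximation, we may take $\theta$ piecewise constant with values in $[-1,1]\setminus\{0\}$.

Follow the schedule $|\theta|$ from $(x_0,0)$, and replace $w$ by $-w$ whenever $\theta$ changes sign. If a symmetric set achieved $\bar\epsilon$, this path would remain in $\mathcal S$. There are finitely many reflections, so $\xi=O(1)$ by (12). The function $\tilde\xi:=\operatorname{sgn}(\theta)\,\xi$ is continuous and satisfies

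$$
d\tilde\xi/d\tau=A\tilde\xi+b\theta+O(\bar\epsilon),\qquad|\theta|\,c^\top\xi=\theta\,c^\top\tilde\xi.
$$

The computations of Lemmas 3 and 4 then give the final value

$$
h=\bar\epsilon^2\Big(\mu\textstyle\int|\theta|-Q_{x_0}(\theta)\Big)+O(\bar\epsilon^3)<0.
$$

Hence $\epsilon_{\rm sym}(\eta)\le\eta/\mu$ for small $\eta$. $\square$

### C. Proof of Theorem 2

**Item 1.** We have $\int_0^\tau e^{-s}\sin10s\,ds\ge0$, because the lobes of the integrand alternate in sign and decrease in area. Hence

$$
Q_k(1_{[0,T]})\le-\int_0^T(1-e^{-\tau})\,d\tau\le-\tfrac14\min\{T,T^2\}.
$$

If $\sigma_0(x)\le\frac14$, then $|x|^2\ge\frac12$. So (14) holds for unit schedules with $r=\frac14$ and $\delta=\frac1{16}$, whatever the ratio $\eta/\bar\epsilon$. Lemma 5 proves the first claim for $\eta>0$. Continuous dependence on $\eta$ extends it to $\eta=0$.

Next, let $\tau_0=3\pi/20$ and $E=[0,s]\cup[\tau_0,\tau_0+s]$. For small $s$,

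$$
Q_k(1_E)=s^2\big(k(0)+k(\tau_0)\big)+O(s^3)=s^2\big(2e^{-3\pi/20}-1\big)+O(s^3)>0.
$$

Thus $\mu_{\rm set}(k)>0$. Choose $0<\mu<\mu_{\rm set}(k)$. For small $\bar\epsilon$ and $\eta\le\mu\bar\epsilon$, Lemma 4 gives a schedule that takes $(1,0)$ to a point $(x_1,w_1)$ with $|x_1|>1$. By complex linearity, it takes $(x,0)$ to $(xx_1,xw_1)$.

Let $\Omega\subseteq\mathcal S$ be invariant for all $\epsilon\le\bar\epsilon$. Its closure is invariant too, so we may assume that $\Omega$ is closed. From $(x,w)\in\Omega$, flow for time $\sqrt\epsilon$ with parameter $\epsilon$, and let $\epsilon\to0$. By (12), applied with $\epsilon$ in place of $\bar\epsilon$, the endpoint tends to $(x,0)$, which therefore lies in $\Omega$. Alternating the two operations gives $(xx_1^i,0)\in\Omega$ for all $i\ge0$. Since $\mathcal C$ is bounded, $x=0$.

**Item 2.** Since $k\le0$, we have $\mu_{\rm set}=0$. Also $\operatorname{Re}K(\mathrm j\omega)=(\omega^2-1)/(1+\omega^2)^2$, whose maximum is $1/8$. Apply Theorem 1. $\square$

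### D. Proof of Theorem 3

By (9) and (10) with $\theta_0=\theta_1=\frac12$,

$$
\mu_{\rm set}\ge\tfrac12K(0)+\tfrac14\operatorname{Re}K(\mathrm j\omega)\qquad\text{for all }\omega>0.
$$

This proves the inequality.

For sharpness, consider kernels $k(\tau)=\zeta e^{-\zeta\tau}\psi(\tau)$, where $\zeta>0$ and $\psi(\tau)=\sum_l\psi_l\cos\omega_l\tau$ is a finite sum. Put

$$
\Phi(\nu):=\iint\psi(\tau-s)\,d\nu(\tau)\,d\nu(s)=\sum_l\psi_l\,|\hat\nu(\omega_l)|^2.
$$

For $r\in\mathbb R$, let $\nu_r$ be the measure with density $\zeta e^{-\zeta(\tau-r)}1_E(\tau)$ on $\{\tau>r\}$. Integrating first in $r$ gives

$$
Q_k(1_E)=\int_{\mathbb R}\Phi(\nu_r)\,dr,\qquad|E|=\int_{\mathbb R}\hat\nu_r(0)\,dr.\tag{16}
$$

Now take $\zeta=N^{-3}$ and

$$
\psi(\tau)=\frac1N+2\cos\tau-N^3\sum_{l=2}^N\cos l\tau.
$$

A term $\cos l\tau$ contributes $\frac12\sum_\pm\zeta^2/(\zeta^2+(\omega\pm l)^2)$ to $\operatorname{Re}K(\mathrm j\omega)$. Hence $K(0)\ge N^{-1}-N^{-3}\ge0$ and $\mu_{\rm cbf}\ge\operatorname{Re}K(\mathrm j)\ge1-2N^{-3}$.

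Fix $\nu=\nu_r$, and write $m=\hat\nu(0)\le1$, $a=|\hat\nu(1)|$ and $S=\sum_{l=2}^N|\hat\nu(l)|$. By the Cauchy–Schwarz inequality,

$$
\Phi(\nu)\le m^2/N+2a^2-N^2S^2.
$$

This is nonpositive if $S>2m/N$, so assume $S\le2m/N$. Integrating a suitable translate of the Fejér kernel $1+2\sum_{l=1}^N(1-\frac l{N+1})\cos l\tau\ge0$ against $\nu$ gives $\frac{2N}{N+1}a\le m+2S$. Thus

$$
2a\le(1+O(1/N))\,m.
$$

The measure $\nu'$ obtained by replacing $1_E$ with $1-1_E$ has mass $1-m$, and $|\hat\nu'(l)+\hat\nu(l)|\le\zeta$ for $l\ge1$. The same argument applied to $\nu'$ gives $2a\le1-m+O(1/N)$. Adding the two bounds yields $4a\le1+O(1/N)$. Multiplying this by the first bound gives $8a^2\le(1+O(1/N))m$.

Therefore $\Phi(\nu)\le(\frac14+O(1/N))m$. By (16), $\mu_{\rm set}\le\frac14+O(1/N)$, and so $\mu_{\rm cbf}/\mu_{\rm set}\to4$ as $N\to\infty$. $\square$

### E. Proof of Theorem 4

Take a graph with $d$ vertices, edge set $\mathcal E$ and maximum degree at most three, and an integer $1\le q\le d$. Deciding whether the graph has an independent set of size $q$ is NP-hard [18]. Set

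$$
\delta=\frac1{30d},\qquad\Lambda=\frac d{\delta^2},\qquad N=240\Lambda d,\qquad\omega_i=N^i\quad(1\le i\le d).
$$

Note that $N$ is an even integer. Let $k(\tau)=e^{-\tau}\psi(\tau)$, where

$$
\psi(\tau)=\tfrac12-q+\sum_i\cos\omega_i\tau-\Lambda\sum_i(1-\cos2\omega_i\tau)-\Lambda\sum_{\{i,l\}\in\mathcal E}\cos(\omega_i-\omega_l)\tau.
$$

This kernel has a rational realization of polynomial bit size, with diagonal blocks $\left[\begin{smallmatrix}-1&\omega\\-\omega&-1\end{smallmatrix}\right]$. The absolute values of the coefficients of $\psi$ sum to at most $4\Lambda d$.

**Case 1: there is an independent set $I$ of size $q$.** For each $s\in\{0,1\}^d$ vanishing on $I$, let $J_s$ be the interval of length $N^{-d-1}$ starting at $\pi\sum_ls_lN^{-l}$. These intervals are disjoint. Let $E$ be their union.

For $\tau\in J_s$, we have $\tau\in[0,5/N]$ and $\omega_i\tau\in\pi s_i+[0,5/N]$ modulo $2\pi$. Hence, for $\tau\in J_s$ and $\tau'\in J_{s'}$, the value $k(|\tau-\tau'|)$ is within $4\Lambda d\cdot15/N=\frac14$ of

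$$
\tfrac12-q+\sum_i\chi_i-\Lambda\sum_{\{i,l\}\in\mathcal E}\chi_i\chi_l,\qquad\chi_i:=(-1)^{s_i-s_i'}.
$$

For independent uniform $s$ and $s'$, the $\chi_i$ equal one on $I$ and are independent uniform signs elsewhere. Every edge has an endpoint outside $I$, so the expression has mean $\frac12$. Consequently,

$$
Q_k(1_E)=\tfrac12\iint_{E\times E}k(|\tau-\tau'|)\,d\tau\,d\tau'\ge\tfrac18|E|^2,
$$

and $\mu_{\rm set}\ge N^{-d-1}/8$.

**Case 2: every independent set has size at most $q-1$.** We show that $\Phi(\nu)\le0$ for every probability measure $\nu$. Homogeneity and (16) with $\zeta=1$ then give $\mu_{\rm set}=0$.

With $a_i:=|\hat\nu(\omega_i)|$, we have $\Phi(\nu)=\frac12-q+\sum_ia_i^2-\Lambda Z$, where

$$
Z:=\sum_i\big(1-|\hat\nu(2\omega_i)|^2\big)+\sum_{\{i,l\}\in\mathcal E}|\hat\nu(\omega_i-\omega_l)|^2.
$$

If $Z>\delta^2$, then $\Phi(\nu)<0$. Assume therefore that $Z\le\delta^2$, and let $\mathbb E$ denote expectation under $\nu$.

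Choose phases $\phi_i$ so that $X_i:=e^{\mathrm j(\omega_i\tau-\phi_i)}$ satisfies $\mathbb EX_i^2=|\hat\nu(2\omega_i)|\ge1-\delta^2$. Let $S_i\in\{\pm1\}$ be the sign of $\operatorname{Re}X_i$. Since

$$
|X_i-S_i|^2=2-2|\operatorname{Re}X_i|\le1-\operatorname{Re}(X_i^2),
$$

we have $\mathbb E|X_i-S_i|\le\delta$. For an edge $\{i,l\}$, it follows that $|\mathbb ES_iS_l|\le|\mathbb EX_i\bar X_l|+2\delta\le3\delta$.

The four inequalities $(1\pm S_i)(1\pm S_l)\ge0$ imply $|\mathbb ES_i|+|\mathbb ES_l|\le1+|\mathbb ES_iS_l|$. Thus $a_i+a_l\le1+5\delta$ on every edge, and $a/(1+5\delta)$ belongs to the polytope

$$
\{y\in[0,1]^d\mid y_i+y_l\le1\ \text{for all }\{i,l\}\in\mathcal E\}.
$$

The convex function $\sum_iy_i^2$ attains its maximum over this polytope at a vertex, and all vertices have coordinates in $\{0,\frac12,1\}$ [19]. At such a vertex, let $I$ and $H$ index the coordinates equal to $1$ and $\frac12$, respectively. No edge joins $I$ to $I\cup H$. By the degree bound, $H$ contains an independent set of size at least $|H|/4$. Hence $\sum_iy_i^2=|I|+|H|/4\le q-1$. We conclude that

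$$
\sum_ia_i^2\le(1+5\delta)^2(q-1)\le q-1+11\delta d<q-\tfrac12,
$$

and so $\Phi(\nu)<0$.

Multiplying $c$ by $8N^{d+1}$ preserves polynomial size and turns the two cases into $\mu_{\rm set}\ge1$ and $\mu_{\rm set}=0$. Section IV-B and Theorem 1 complete the proof. $\square$

## References

[1] S. Di Gregorio, G. Carnevale, and G. Notarstefano, "Safe control of feedback-interconnected systems via singular perturbations," arXiv:2604.02132, 2026.

[2] S. Di Gregorio, G. Carnevale, and G. Notarstefano, "Singular perturbations for control systems safety," arXiv:2611.01266, 2026.

[3] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, no. 8, 2017.

[4] M. H. Cohen, T. G. Molnar, and A. D. Ames, "Safety-critical control for autonomous systems: Control barrier functions via reduced-order models," *Annual Reviews in Control*, vol. 57, 2024.

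[5] T. G. Molnar, R. K. Cosner, A. W. Singletary, W. Ubellacker, and A. D. Ames, "Model-free safety-critical control for robotic systems," *IEEE Robot. Autom. Lett.*, vol. 7, no. 2, 2022.

[6] M. H. Cohen, N. Csomay-Shanklin, W. D. Compton, T. G. Molnar, and A. D. Ames, "Safety-critical controller synthesis with reduced-order models," arXiv:2411.16479, 2024.

[7] A. D. Ames, J. Moeller, M. de Sa, and P. Tabuada, "Safety of layered control systems via control barrier morphisms," arXiv:2610.38108, 2026.

[8] A. Saberi and H. Khalil, "Quadratic-type Lyapunov functions for singularly perturbed systems," *IEEE Trans. Autom. Control*, vol. 29, no. 6, 1984.

[9] E. Dall'Anese, "Local safety filters for networked systems via two-time-scale design," arXiv:2603.03632, 2026.

[10] P. Krishnamurthy and F. Khorrami, "Adaptive control barrier functions for nonlinear singularly perturbed systems," arXiv:2611.34866, 2026.

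[11] D. Liberzon, *Switching in Systems and Control*. Birkhäuser, 2003.

[12] Y. Chitour, I. Haidar, P. Mason, and M. Sigalotti, "Upper and lower bounds for the maximal Lyapunov exponent of singularly perturbed linear switching systems," arXiv:2205.07699, 2022.

[13] Y. Ebihara, N. Sebe, H. Waki, D. Peaucelle, S. Tarbouriech, V. Magron, and T. Hagiwara, "Induced norm analysis of linear systems for nonnegative input signals," arXiv:2402.01288, 2024.

[14] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canad. J. Math.*, vol. 17, 1965.

[15] D. A. Plaisted, "New NP-hard and NP-complete polynomial and integer divisibility problems," *Theoret. Comput. Sci.*, vol. 31, 1984.

[16] F. Blanchini and S. Miani, *Set-Theoretic Methods in Control*. Birkhäuser, 2008.

[17] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma," *Systems & Control Letters*, vol. 28, no. 1, 1996.

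[18] M. R. Garey, D. S. Johnson, and L. Stockmeyer, "Some simplified NP-complete graph problems," *Theoret. Comput. Sci.*, vol. 1, no. 3, 1976.

[19] G. L. Nemhauser and L. E. Trotter, "Properties of vertex packing and independence system polyhedra," *Math. Programming*, vol. 6, 1974.
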